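# Multi-Objective Probabilistically Constrained Programming with Variable Risk: Equivalent Formulations with Few Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with a joint chance constraint, a finitely distributed multi-row technology matrix, and a reliability level that is a decision variable. Let $n$ be the dimension of the bounded continuous decision vector, $k$ the largest number of scenarios that may be violated, and $L=\binom{n+k}{n}\le 2^{n+k}$. The Boolean formulations of Lejeune and Shen use up to $n(k+1)$ binary variables, can have exponential size, and are in general only inner approximations. For every fixed $\varepsilon>0$, we construct in polynomial time an equivalent mixed-integer linear program with at most $\lceil(1+\varepsilon)\log_2L\rceil$ binary variables. Equivalence means that all its solutions are feasible and that it preserves the best revenue at every reliability level; its constraints depend on the revenue vector. Under the Strong Exponential Time Hypothesis, the factor $1+\varepsilon$ cannot be replaced by $1-\varepsilon$. For $N$ equally likely scenarios, we also describe the convex hull of the feasible set by a linear program with $L^{O(k)}\log N$ variables and, when the other dimensions and $k$ are fixed, $O(N\log N)$ constraints.

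**Key words:** chance-constrained programming, variable reliability, mixed-integer formulation, cover-free family, extended formulation

## 1 Introduction

This paper asks how many binary variables are needed to reformulate exactly a stochastic program that trades revenue against reliability. The problem, studied by Lejeune and Shen [14], is

$$\textbf{MOPCP}:\qquad \max\quad q^{\mathsf T}x+ap \tag{1}$$
$$\text{subject to}\quad Ax\ge b \tag{2}$$
$$\mathbb P(Tx\le d)\ge p \tag{3}$$
$$p\ge\underline p \tag{4}$$
$$0\le x\le u. \tag{5}$$

The decisions are $x\in\mathbb R^n$ and $p$. All data are rational, $u$ is finite, and $0<\underline p\le1$. The random matrix $T$ has $r$ rows and equals $T^s$ with probability $\pi_s>0$, where $s$ runs over an explicit list $\Omega=\{1,\dots,N\}$ of scenarios. We write $Z$ for the set of feasible pairs $(x,p)$.

In [14], the entries of $T$ are $t_{ij}\xi_j$, with fixed $t_{ij}\ge0$ and random $\xi_j$, and each product $\xi_jx_j$ is bounded by a row of its own. Our formulations do not need this structure. Our lower bounds hold for instances that have it.

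Logarithms are to base 2, and $\pi(V)=\sum_{s\in V}\pi_s$. The central parameters are

$$k=\max\{|V|:V\subseteq\Omega,\ \pi(V)\le1-\underline p\},\qquad L=\binom{n+k}{n}. \tag{6}$$

For equally likely scenarios, $k=\lfloor(1-\underline p)N\rfloor$. We assume $k\ge1$, since otherwise **MOPCP** is a linear program.

The standard mixed-integer linear programming (MILP) model has one binary variable per scenario [23]. Ahmed et al. [1] and Roland et al. [22] obtain smaller models by grouping scenarios, and Van Dessel and Glineur [24] fix scenario variables by geometric presolve. Extending a method of Kogan and Lejeune [13], Lejeune and Shen [14] instead attach a binary variable to each *cut point*, that is, to each value of $\xi_j$ at which its distribution function is at least $\underline p$. There are at most $n(k+1)$ cut points, and the formulations are built from a list of at most $(k+1)^n$ combinations of them. Both bounds are attained for equally likely scenarios without ties.

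Theorems 4 and 5 of [14] state that these formulations are equivalent to **MOPCP**. Luedtke [18] showed, however, that the reformulation in [13] on which they rest is not exact in general. The journal version [15] treats the formulations for a random technology matrix as inner approximations. Example 1 below shows that the optimal values can differ.

Our main contribution is Theorem 3. For each fixed $\varepsilon>0$, it builds in polynomial time an MILP that is equivalent to **MOPCP** in the sense of Definition 1, and whose number of binary variables is at most

$$\lceil(1+\varepsilon)\log L\rceil,\qquad\text{where}\quad \log L\le\min\Big\{n+k,\ n\log\frac{e(n+k)}{n}\Big\}.$$

The formulation is thus exact and of polynomial size, and the product $n(k+1)$ is replaced by essentially at most the sum $n+k$. The count does not involve $r$, and it depends on the distribution only through $k$. Under the Strong Exponential Time Hypothesis (SETH), the leading constant is optimal for every fixed ratio $k/n$ (Theorem 5).

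The result has two restrictions, and we show that each is needed.

- When the marginals have many ties, the number of cut points can be smaller than our bound. Under the Exponential Time Hypothesis (ETH), no equivalent polynomial-time reformulation can bound its binary variables by any function of that number (Theorem 6).
- Our MILP depends on $q$ and may omit feasible points that are not needed for optimality. Representing all of $Z$ can require $\log N$ integer variables even for $n=6$ and $k=1$ (Proposition 1).

For equally likely scenarios, we also give a formulation that is independent of the objective and has no binary variables (Theorem 4). It describes $\operatorname{conv}Z$ by $L^{O(k)}\log N$ scaled copies of subsystems of the scenario constraints. The direct disjunctive formulation uses at least $\binom Nk$ copies.

We draw on two other lines of work. Matoušek [19] enumerates the optima of linear programs with few violated constraints, Clarkson [8] bounds their number, and Clarkson and Shor [9] introduced the sampling argument that isolates such a point. Related parameterized algorithms and hardness results appear in [7, 11]. The cover-free families that derandomize this sampling were constructed with nearly optimal size by Bshouty and Gabizon [4], following Naor et al. [21]. We claim no novelty for these counting bounds. To our knowledge, the polynomial-size formulation, its matching lower bound, and the convex hull description are new.

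Section 2 identifies a small set of candidate solutions and encodes them by binary vectors. Section 3 expresses the choice of a candidate by linear constraints. Section 4 derives the formulations, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Boolean Modeling of Scenario Sets

Throughout, an MILP has only binary and continuous variables.

**Definition 1.** An MILP with objective (1), in the variables $(x,p)$ and auxiliary variables, is **equivalent** to **MOPCP** if

(a) each of its feasible solutions has $(x,p)\in Z$, and

(b) for each $(x,p)\in Z$, it has a feasible solution with components $(x',p)$ such that $q^{\mathsf T}x'\ge q^{\mathsf T}x$.

An equivalent MILP has the same optimal value and the same efficient frontier as **MOPCP**, and its optimal solutions are optimal for **MOPCP**. This remains true if $ap$ is replaced by any other function of $p$.

**Example 1.** Let $\xi$ equal $(1,0)$, $(0,1)$, $(2,2)$ with probabilities $0.45$, $0.45$, $0.1$. Maximize $x_1+x_2+p$ subject to $0\le x_1,x_2\le2$, $p\ge0.9$, and

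$$\mathbb P(\xi_1x_1+\xi_2x_2\le1,\ \ \xi_1x_1\le1,\ \ \xi_2x_2\le1)\ge p.$$

The solution $x=(1,1)$, $p=0.9$ has value $2.9$. The cut points of each $\xi_j$ are 1 and 2. The formulations of [14] replace each $\xi_j$ by one of its cut points. They therefore imply $x_1+x_2\le1$ and have value at most 2.

### 2.1 Construction of Set of Candidates

Collect (2), (5), and all systems $T^sx\le d$ into one system $G_ix\le g_i$, $i\in I$, scaled to have integer coefficients. Put $s(i)=0$ for the rows of (2) and (5), and $s(i)=s$ for the rows of scenario $s$. For $R\subseteq\Omega$ and $x\in\mathbb R^n$, define

$$X(R)=\{x:G_ix\le g_i\text{ whenever }s(i)\in R\cup\{0\}\},\qquad V(x)=\{s\in\Omega:T^sx\not\le d\}.$$

Then $Z=\{(x,p):x\in X(\emptyset),\ \underline p\le p\le1-\pi(V(x))\}$.

We break ties by a standard perturbation. Let $g_{\max}$ be the largest absolute entry of $[G\ g]$. The number $\Delta=(n+1)!\,g_{\max}^{n+1}$ bounds all subdeterminants of this matrix in absolute value. Let $\hat q$ be a positive multiple of $q$ obtained by clearing denominators. With $e_j$ the unit vectors, set

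$$K=2\Delta^3+1,\qquad c=K^n\hat q+\sum_{j=1}^nK^{n-j}e_j. \tag{7}$$

These numbers have polynomial encoding length.

**Lemma 1.** Suppose that $X(R)\ne\emptyset$.

(i) The function $c^{\mathsf T}x$ has a unique maximizer $x(R)$ on $X(R)$, and $x(R)$ also maximizes $q^{\mathsf T}x$ there.

(ii) There is a vector $y\ge0$, supported on at most $n$ of the rows defining $X(R)$, with $G^{\mathsf T}y=c$, $g^{\mathsf T}y=c^{\mathsf T}x(R)$, and $y_i\le\Delta\|c\|_1$ for all $i$.

(iii) There is a set $B\subseteq R$ with $|B|\le n$ such that $x(R')=x(R)$ whenever $B\subseteq R'\subseteq\Omega\setminus V(x(R))$.

*Proof.* (i) For distinct vertices $x,x'$ of the polytope $X(R)$, put $\delta_0=\hat q^{\mathsf T}(x-x')$ and $\delta_j=x_j-x_j'$. By Cramer's rule, each nonzero $\delta_j$ has absolute value at least $\Delta^{-2}$, and $|\delta_j|\le2\Delta$ for $j\ge1$. We have $c^{\mathsf T}(x-x')=\sum_{j=0}^nK^{n-j}\delta_j$. If $\delta_i$ is the first nonzero difference, the later terms have total absolute value less than

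$$2\Delta K^{n-i}/(K-1)=K^{n-i}\Delta^{-2}.$$

Hence $c$ orders the vertices strictly, according to the lexicographic order of $(q^{\mathsf T}x,x_1,\dots,x_n)$.

(ii) By linear programming duality and Carathéodory's theorem, $c$ is a nonnegative combination of linearly independent rows that define $X(R)$ and are active at $x(R)$. Cramer's rule, applied to a nonsingular square submatrix that uses all these rows, bounds the multipliers by $\Delta\|c\|_1$.

(iii) Let $B=\{s(i):y_i>0\}\setminus\{0\}$. For $R'$ as stated, $x(R)$ lies in $X(R')$, and $y$ certifies its optimality there. Uniqueness gives $x(R')=x(R)$. $\square$

**Definition 2.** A **candidate** is a point $x(R)$ with $|V(x(R))|\le k$. A set $B$ as in Lemma 1(iii) is a **basis** of that candidate.

We use the skew form of Bollobás's set-pair inequality [10]. It states that if $|B_i|\le n'$, $|V_i|\le k'$, and $B_i\cap V_i=\emptyset$ for $i=1,\dots,H$, and $B_i\cap V_j\ne\emptyset$ for $i<j$, then $H\le\binom{n'+k'}{n'}$. Part (ii) of the next lemma is the scenario version of Clarkson's bound [8].

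**Lemma 2.** (i) For every $(x,p)\in Z$, some candidate $x'$ satisfies $(x',p)\in Z$ and $q^{\mathsf T}x'\ge q^{\mathsf T}x$.

(ii) There are at most $L$ candidates.

*Proof.* (i) Take $x'=x(\Omega\setminus V(x))$. Then $V(x')\subseteq V(x)$, and $|V(x)|\le k$ by (6). Lemma 1(i) gives the revenue inequality.

(ii) List the candidates $x^1,\dots,x^H$ in nondecreasing order of $c^{\mathsf T}x$, with bases $B_i$ and sets $V_i=V(x^i)$. Then $B_i\cap V_i=\emptyset$. If $i<j$ and $B_i\cap V_j=\emptyset$, then $x^j\in X(B_i)$. Since $x^i$ is the unique maximizer on $X(B_i)$, this gives $c^{\mathsf T}x^j<c^{\mathsf T}x^i$, a contradiction. The set-pair inequality yields $H\le L$. $\square$

In Example 1, $k=1$ and $L=3$. The candidates are $(1,1)$ and $(1/2,0)$.

### 2.2 Binarization of Candidates

By Lemma 1(iii), a candidate is determined by any scenario set that contains its basis and avoids its violated scenarios. This freedom allows a short encoding.

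**Definition 3.** A **selector** of length $\ell$ is a map $\Phi$ from $\{0,1\}^\ell$ to the subsets of $\Omega$ with the following property. For all disjoint $B,V\subseteq\Omega$ with $|B|\le n$ and $|V|\le k$, some $\lambda$ satisfies $B\subseteq\Phi(\lambda)\subseteq\Omega\setminus V$.

Every candidate thus equals $x(\Phi(\lambda))$ for some $\lambda$.

We record two standard estimates. With the convention $0\log0=0$, let

$$h(n',k')=\min_{0\le\theta\le1}\{-n'\log\theta-k'\log(1-\theta)\}.$$

This function is nondecreasing, superadditive, and positively homogeneous. For $n'+k'>0$, the minimum is attained at $\theta=n'/(n'+k')$. For integer arguments, the binomial distribution with this $\theta$ and $n'+k'$ trials has mode $n'$. Hence

$$\log\binom{n'+k'}{n'}\le h(n',k')\le\log\binom{n'+k'}{n'}+\log(n'+k'+1). \tag{8}$$

Next, put $m=\min\{n,k\}$ and $M=\max\{n,k\}$. From $L=\prod_{i=1}^m(1+M/i)$ we get

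$$\log L\ge m\log(1+M/m)\ge\max\{m,\ m\log(M/m)\}. \tag{9}$$

**Lemma 3.** For every fixed $\delta>0$, there are a constant $C_\delta$ and selectors, computable in time polynomial in $N+n$, of length

$$\ell\le(1+\delta)\log L+C_\delta(1+\log m)(1+\log M+\log\log N). \tag{10}$$

The image of a selector is a cover-free family. The guarantee stated in [4] concerns the time needed to list a whole family, which can be exponential. We need to compute one member from its index in polynomial time, and we give such a construction in Appendix A.

## 3 Reformulation for a Fixed Set of Enforced Scenarios

A selector does not reveal which scenarios the selected point satisfies. We need this information to compute the reliability, and we must obtain it without further binary variables. To do so, we scale the primal-dual optimality conditions by a continuous variable, a device familiar from homogeneous self-dual models [26].

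Let $z\in\{0,1\}^\Omega$, $z_0=1$, and $R=\{s\in\Omega:z_s=1\}$. Let $\mu$ be the larger of $\Delta\|c\|_1$ and $\max_i(|g_i|+\sum_j|G_{ij}|u_j)$. We denote by $\mathbf S(z)$ the set of triples $(v,y,\tau)$ satisfying

$$G_iv\le\tau g_i+\mu(1-z_{s(i)}),\qquad i\in I \tag{11}$$
$$0\le y_i\le\mu z_{s(i)},\qquad i\in I \tag{12}$$
$$G^{\mathsf T}y=\tau c,\qquad c^{\mathsf T}v=g^{\mathsf T}y,\qquad0\le\tau\le1. \tag{13}$$

These constraints are jointly linear in $(z,v,y,\tau)$.

**Lemma 4.** (i) The triple $(0,0,0)$ belongs to $\mathbf S(z)$.

(ii) If $X(R)\ne\emptyset$, then $(x(R),y,1)\in\mathbf S(z)$ for some $y$.

(iii) If $(v,y,\tau)\in\mathbf S(z)$ and $\tau>0$, then $X(R)\neq\emptyset$ and $v=\tau x(R)$.

*Proof.* Part (i) is immediate. Part (ii) follows from Lemma 1(ii) and the choice of $\mu$.

For (iii), constraint (11) gives $v/\tau\in X(R)$. By (12), the vector $y/\tau$ is nonnegative and supported on the rows defining $X(R)$. By (13), every $x\in X(R)$ satisfies $c^{\mathsf T}x\le g^{\mathsf T}y/\tau=c^{\mathsf T}v/\tau$. Lemma 1(i) now gives $v/\tau=x(R)$. $\square$

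## 4 Exact Reformulations with Variable Reliability Level

### 4.1 Backbone Formulation

The backbone system $\mathbf{BB}(z)$ uses one copy of $\mathbf S(z)$ to determine $x$, and one copy to test each scenario:

$$(x,y^0,1)\in\mathbf S(z) \tag{14}$$
$$(v^s,y^s,\tau_s)\in\mathbf S(z),\qquad T^sv^s\le\tau_sd,\qquad s\in\Omega \tag{15}$$
$$\underline p\le p\le\sum_{s\in\Omega}\pi_s\tau_s. \tag{16}$$

**Theorem 1.** Let $z$ be the incidence vector of $R\subseteq\Omega$. A pair $(x,p)$ extends to a solution of $\mathbf{BB}(z)$ if and only if $X(R)\ne\emptyset$, $x=x(R)$, and $(x,p)\in Z$.

*Proof.* Take a solution of $\mathbf{BB}(z)$. Constraint (14) and Lemma 4(iii) give $X(R)\ne\emptyset$ and $x=x(R)$. If $\tau_s>0$, the same lemma gives $v^s=\tau_sx$, and (15) then gives $T^sx\le d$. So $\tau_s=0$ for all $s\in V(x)$. Since $\tau_s\le1$, constraint (16) implies $\underline p\le p\le1-\pi(V(x))$.

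Conversely, let $x=x(R)$ and $(x,p)\in Z$. Choose $y^0$ by Lemma 4(ii). Set $(v^s,y^s,\tau_s)$ equal to $(x,y^0,1)$ for $s\notin V(x)$, and to $(0,0,0)$ for $s\in V(x)$. This satisfies (14)–(16). $\square$

### 4.2 Equivalent Formulation I

A polynomial-time algorithm for a selector $\Phi$ can be converted in polynomial time into a circuit of NAND gates. The inputs of the circuit are $\lambda_1,\dots,\lambda_\ell$, and its outputs $z_1,\dots,z_N$ form the incidence vector of $\Phi(\lambda)$. For a gate with inputs $o_1,o_2$, we introduce a continuous output variable $o$ and the usual linearization

$$o\ge1-o_1,\qquad o\ge1-o_2,\qquad o\le2-o_1-o_2,\qquad o\le1. \tag{17}$$

**Theorem 2.** For every selector computable in polynomial time, the MILP

$$\textbf{SEL}:\qquad\max\ \{q^{\mathsf T}x+ap:\ (14)\text{–}(16);\ \ (17)\text{ for every gate};\ \ \lambda\in\{0,1\}^\ell\}$$

is equivalent to **MOPCP**. It can be constructed in polynomial time, and its only binary variables are the components of $\lambda$.

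*Proof.* If $o_1$ and $o_2$ are binary, the unique solution of (17) is $o=1-o_1o_2$. By induction along the circuit, every binary $\lambda$ extends uniquely to a solution of (17), in which $z$ is the incidence vector of $\Phi(\lambda)$. Theorem 1 then gives condition (a) of Definition 1.

Every candidate equals $x(\Phi(\lambda))$ for some $\lambda$. Lemma 2(i) and Theorem 1 therefore give condition (b).

The backbone has $O(N|I|)$ variables and constraints, with coefficients of polynomial encoding length, and the circuit has polynomial size. $\square$

### 4.3 Equivalent Formulation II and the Number of Binary Variables

The second term of (10) matters only when $m$ is bounded or $N>L$. In these cases the candidates can be listed in polynomial time. Given the list $x^1,\dots,x^H$, choose distinct vectors $\beta^1,\dots,\beta^H\in\{0,1\}^{\lceil\log L\rceil}$, which is possible by Lemma 2(ii). We use the standard logarithmic encoding (see [25]):

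$$\begin{aligned}\textbf{LIST}:\qquad\max\quad&q^{\mathsf T}x+ap\\ \text{subject to}\quad&x=\sum_i\theta_ix^i,\qquad\underline p\le p\le\sum_i\theta_i\big(1-\pi(V(x^i))\big),\\&\sum_i\theta_i=1,\qquad\theta\ge0,\qquad\sum_i\theta_i\beta^i=\lambda\in\{0,1\}^{\lceil\log L\rceil}.\end{aligned}$$

A binary $\lambda$ is a vertex of the unit cube, so every solution has exactly one nonzero $\theta_i$. By Lemma 2(i), **LIST** is equivalent to **MOPCP**.

**Theorem 3.** For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm transforms each instance of **MOPCP** into an equivalent MILP with at most

$$\Big\lceil(1+\varepsilon)\log\binom{n+k}{n}\Big\rceil$$

binary variables.

*Proof.* Apply Lemma 3 with $\delta=\varepsilon/2$. Since $\log(1+M/m)\ge1$, inequality (9) gives

$$(1+\log m)(1+\log M)\le(2+\log m)^2\log(1+M/m)\le\frac{(2+\log m)^2}{m}\log L. \tag{18}$$

Choose a constant $m_0$ such that $2C_\delta(2+\log m)^2/m\le\delta$ for all $m\ge m_0$. We distinguish two cases.

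*(i) $m\ge m_0$ and $N\le L$.* Here $\log\log N\le\log(n+k)\le1+\log M$. By (18), the second term of (10) is at most $\delta\log L$. Hence **SEL** has at most $(1+\varepsilon)\log L$ binary variables, and Theorem 2 applies.

*(ii) $m<m_0$ or $N>L$.* Here $L\le\max\{N,(n+k)^{m_0}\}$ is polynomial in the input size. Moreover,

$$(1+\log m)\log\log N\le(1+\log m)^2+(\log\log N)^2=O(m+\log N).$$

Together with (9), (10), and (18), this gives $\ell=O(\log L+\log N)$. We can therefore maximize $c^{\mathsf T}x$ over $X(\Phi(\lambda))$ for all $2^\ell$ vectors $\lambda$ in polynomial time. The maximizers with at most $k$ violated scenarios are exactly the candidates. We output **LIST**. $\square$

**Remark 1.** The degree of the polynomial in Theorem 3 depends on $\varepsilon$. Randomization removes both $\varepsilon$ and the case distinction.

Let $\ell_0=\lceil h(n,k)\rceil+1$, and draw independent uniform residues $\alpha_{si}$ modulo $n+k$. For $\lambda\in\{0,1\}^{\ell_0}$, put $s$ in $\Phi(\lambda)$ if

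$$\Big(\alpha_{s0}+\sum_{i=1}^{\ell_0}\alpha_{si}\lambda_i\Big)\bmod(n+k)<n.$$

The sets $\Phi(\lambda)$ are pairwise independent. Each contains a fixed basis of a given candidate and avoids its violated scenarios with probability at least $2^{-h(n,k)}$. The number of successful $\lambda$ has mean at least 2 and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$.

For $0<\zeta<1$, use $\lceil\log\log(L/\zeta)\rceil$ more bits to choose among independent tables $\alpha$. By Lemma 2(ii), all candidates are then selected with probability at least $1-\zeta$. This is the only property of $\Phi$ used for condition (b) in Theorem 2, and condition (a) always holds.

For $n=k=100$ and $\zeta=2^{-50}$, this version of **SEL** has at most 209 binary variables. The formulations of [14] have up to 10,100.

### 4.4 Formulation without Binary Variables

In this subsection the scenarios are equally likely. We intersect the convex hulls of several scenario grouping relaxations of the kind used in [1, 22]. The groupings are chosen by color-coding [2].

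Put $\sigma=(n+1)\binom{n+k+2}{k}$, and note that $\sigma\le(n+1)(k+1)^2L\le L^4$. By [21], one can construct, in time polynomial in $\sigma$ and $N$, a family $\mathcal F$ of $\sigma^{O(1)}\log N$ maps $f:\Omega\to\{1,\dots,\sigma^2\}$ such that every set of at most $\sigma$ scenarios is mapped injectively by some $f\in\mathcal F$.

Let $\mathcal C$ consist of the subsets of $\{1,\dots,\sigma^2\}$ with at most $k$ elements. For $f\in\mathcal F$ and $C\in\mathcal C$, define

$$Z_{f,C}=X(\Omega\setminus f^{-1}(C))\times[\underline p,\ 1-|C|/N].$$

This relaxation drops $|C|$ whole groups of scenarios and is charged for only $|C|$ violations.

**Theorem 4.** For equally likely scenarios,

$$\operatorname{conv}Z=\bigcap_{f\in\mathcal F}\operatorname{conv}\bigcup_{C\in\mathcal C}Z_{f,C}. \tag{19}$$

Consequently, $\operatorname{conv}Z$ is the projection of an explicit linear system with $L^{O(k)}\log N$ variables and $L^{O(k)}|I|\log N$ constraints. This system does not depend on $q$ or $a$.

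*Proof.* If $(x,p)\in Z$, then $(x,p)\in Z_{f,C}$ for every $f$, with $C=f(V(x))$. This proves one inclusion.

Since $\operatorname{conv}Z$ is a possibly empty polytope, the other inclusion follows from this claim: every inequality $w^{\mathsf T}x+w_0p\le\beta$ valid for $Z$ is, for some $f\in\mathcal F$, valid for all the sets $Z_{f,C}$.

To prove the claim, define for $j=0,\dots,k$ the convex set

$$Y_j=\Big\{x\in X(\emptyset):\ w^{\mathsf T}x+\max_{\underline p\le p\le1-j/N}w_0p>\beta\Big\}.$$

Call $B\subseteq\Omega$ a *$j$-certificate* if $|B|\le n+1$ and $Y_j\cap X(B)=\emptyset$. If $|V|\le j$, then $X(\Omega\setminus V)\times[\underline p,1-j/N]\subseteq Z$, and so $Y_j\cap X(\Omega\setminus V)=\emptyset$. Helly's theorem, applied to the sets $Y_j\cap X(\{s\})$ with $s\notin V$, gives a $j$-certificate disjoint from $V$.

Let $\mathcal B_j$ be an inclusion-minimal family of $j$-certificates such that every set of at most $j$ scenarios is disjoint from some member. By minimality, for each $B\in\mathcal B_j$ there is a set of at most $j$ scenarios that misses $B$ and meets every other member. The set-pair inequality gives $|\mathcal B_j|\le\binom{n+1+j}{j}$. (Critical families are used in a similar way in [20].) The union $S$ of all members of $\mathcal B_0,\dots,\mathcal B_k$ therefore satisfies

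$$|S|\le(n+1)\sum_{j=0}^k\binom{n+1+j}{j}=\sigma.$$

Choose $f\in\mathcal F$ injective on $S$. Let $C\in\mathcal C$ and $j=|C|$. The set $S\cap f^{-1}(C)$ has at most $j$ elements, so some $B\in\mathcal B_j$ avoids it. Since $B\subseteq S$, this $B$ avoids all of $f^{-1}(C)$. Hence $X(\Omega\setminus f^{-1}(C))$ is contained in $X(B)$ and is disjoint from $Y_j$. The inequality is thus valid for $Z_{f,C}$, which proves the claim and (19).

Finally, apply Balas's formulation [3] of the convex hull of a union of polytopes to each $f$:

$$\begin{aligned}\textbf{HULL}:\qquad&(x,p)=\sum_{C\in\mathcal C}(x^{f,C},p^{f,C}),\qquad\sum_{C\in\mathcal C}\theta^{f,C}=1,\qquad\theta^{f,C}\ge0,\\&G_ix^{f,C}\le\theta^{f,C}g_i\qquad\text{for all }i\text{ with }s(i)\notin f^{-1}(C),\\&\underline p\,\theta^{f,C}\le p^{f,C}\le(1-|C|/N)\,\theta^{f,C}.\end{aligned}$$

The scaled bounds force a copy with zero weight to vanish, so empty sets $Z_{f,C}$ cause no difficulty. There are at most $|\mathcal F|(\sigma^2+1)^k=L^{O(k)}\log N$ copies. Each has $n+2$ variables and $O(|I|)$ constraints. $\square$

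Maximizing (1) over **HULL** gives the optimal value of **MOPCP** for every $q$ and $a$. Every optimal vertex of its projection onto $(x,p)$ solves **MOPCP**.

## 5 Computational Tractability and Lower Bounds

We use two standard hypotheses [12] on the satisfiability of formulas in conjunctive normal form with $\nu$ variables. Polynomial factors are ignored in both.

- **ETH:** for some $\delta>0$, 3-SAT cannot be solved in time $2^{\delta\nu}$.
- **SETH:** for every $\delta>0$, there is a clause width for which satisfiability cannot be solved in time $2^{(1-\delta)\nu}$.

### 5.1 Construction of Problem Instances

As is usual in reductions from SETH [16], we encode the Boolean variables in groups. Each group is represented by the way in which a block of $w$ decision variables shares a budget of $\kappa$ violations.

**Lemma 5.** Let $w\ge2$, $\kappa\ge1$, and $Q\ge1$ be integers, and let $\rho=\lfloor\log\binom{w+\kappa-1}{\kappa}\rfloor$. From a formula with at most $Q\rho$ variables, one can build an instance of **MOPCP** that is feasible if and only if the formula is satisfiable. The instance has $n=Qw$, $k=Q\kappa$, equally likely scenarios, and only the stochastic rows $\xi_jx_j\le1$. For fixed $w$ and fixed clause width, the construction takes time polynomial in $Q$, $\kappa$, and the length of the formula.

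*Proof.* Put $v_i=(\kappa+1)^2+(i+1)^2$ for $0\le i\le\kappa$. Set $u_j=v_\kappa$ and $q=0$. The $N=n\kappa$ scenarios are $\xi=e_j/v_i$, for $1\le j\le n$ and $0\le i<\kappa$. With $\underline p=1-1/w$, we have $k=Q\kappa$.

Split $x$ into $Q$ blocks of length $w$. Let

$$\mathcal A=\Big\{\alpha\in\mathbb Z_{\ge0}^w:\sum_j\alpha_j=\kappa\Big\},\qquad y(\alpha)=(v_{\alpha_1},\dots,v_{\alpha_w}).$$

Through (2), require each block to lie in $Y=\operatorname{conv}\{y(\alpha):\alpha\in\mathcal A\}$. For fixed $w$, an inequality description of $Y$ is computable in time polynomial in $\kappa$.

The function $\varphi(t)=\sqrt{t-(\kappa+1)^2}-1$ is increasing and strictly concave on $[v_0,v_\kappa]$, and $\varphi(v_i)=i$. If $x_j$ violates exactly $i$ scenarios, then $x_j\le v_i$, and so $i\ge\varphi(x_j)$. By strict concavity, $\sum_j\varphi(y_j)\ge\kappa$ on $Y$, with equality only at the points $y(\alpha)$. Each block therefore violates at least $\kappa$ scenarios, and exactly $\kappa$ if and only if it equals some $y(\alpha)$. Thus $|V(x)|\le k$ if and only if every block is such a point.

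Divide the Boolean variables into $Q$ groups of size at most $\rho$. Since $|\mathcal A|\ge2^\rho$, we can map $\mathcal A$ onto the truth assignments of each group. Define the affine functions

$$\psi_\alpha(y)=\sum_{j=1}^w\frac{y_j-(\kappa+1)^2}{\alpha_j+1}-(w+\kappa).$$

Expanding the squares and using $\sum_j\alpha'_j=\sum_j\alpha_j$ gives

$$\psi_\alpha(y(\alpha'))=\sum_j\frac{(\alpha_j'-\alpha_j)^2}{\alpha_j+1}.$$

This is zero for $\alpha'=\alpha$ and at least $1/(\kappa+1)$ otherwise.

Consider a clause, and let $x^{(1)},\dots,x^{(t)}$ be the blocks that hold its variables. For every tuple $(\alpha^1,\dots,\alpha^t)$ whose assignments falsify the clause, add to (2) the constraint

$$\sum_{i=1}^t\psi_{\alpha^i}(x^{(i)})\ge\frac1{\kappa+1}.$$

It excludes exactly that tuple. The instance is therefore feasible if and only if some assignment satisfies every clause. $\square$

### 5.2 Optimality of the Number of Binary Variables

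**Theorem 5.** Assume SETH, and fix $\varepsilon\in(0,1)$ and a rational number $\chi>0$. No polynomial-time algorithm transforms every instance of **MOPCP** with $k=\chi n$ into an equivalent MILP with at most $\lceil(1-\varepsilon)\log L\rceil$ binary variables. This holds even for equally likely scenarios and a diagonal technology matrix.

*Proof.* Use Lemma 5 with integers $w$ and $\kappa=\chi w$. By (8) and the identity $\binom{w+\kappa}{w}=\frac{w+\kappa}{w}\binom{w+\kappa-1}{\kappa}$,

$$w\,h(1,\chi)=h(w,\kappa)\le\rho+1+2\log(w+\kappa+1).$$

We can thus fix $w$ so large that $h(w,\kappa)\le(1+\varepsilon)\rho$. For a formula with $\nu$ variables, take $Q=\lceil\nu/\rho\rceil$. Then

$$\log L\le Q\,h(w,\kappa)\le(1+\varepsilon)(\nu+\rho).$$

The supposed algorithm would produce an MILP with at most $(1-\varepsilon^2)\nu+O(1)$ binary variables. Solving one linear program for each binary assignment would decide satisfiability in time $2^{(1-\varepsilon^2)\nu}$, up to a polynomial factor, for every fixed clause width. This contradicts SETH. $\square$

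### 5.3 Cut Points and Representations of the Whole Feasible Set

**Theorem 6.** Assume ETH. There is no polynomial-time algorithm that transforms every instance of **MOPCP** with entries $t_{ij}\xi_j$ into an equivalent MILP whose number of binary variables is bounded by a function of the number of cut points.

*Proof.* Fix $Q$. Given a 3-SAT formula with $\nu$ variables, apply Lemma 5 with $w=2$ and $\kappa=2^{\lceil\nu/Q\rceil}-1$, so that $k=N/2$. Modify the instance as follows.

- Add variables $x_j'=x_j$, and use the stochastic rows $\xi_jx_j+\xi_j'x_j'\le1$, $\xi_jx_j\le1$, and $\xi'_jx'_j\le1$.
- Replace each scenario $\omega$ by $(\xi,\xi')=(\omega/2,\omega/2)$, with probability $1/(3N)$.
- Add the scenarios $(\mathbf 1/v_\kappa,0)$ and $(0,\mathbf 1/v_\kappa)$, each with probability $1/3$, and set $\underline p=5/6$.

The two new scenarios are never violated, so the feasible vectors $x$ are unchanged. Since $v_\kappa\le2v_0$, each random variable has largest value $1/v_\kappa$, which it takes with probability at least $1/3$. This value is its only cut point, so there are $4Q$ cut points in all.

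For fixed $Q$, the supposed MILP has a bounded number of binary variables. Up to a polynomial factor, it can be built and solved in time $2^{O(\nu/Q)}$, where the constant in the exponent does not depend on $Q$. Taking $Q$ large contradicts ETH. $\square$

The last bound is unconditional. It uses the midpoint argument of Lubin et al. [17].

**Proposition 1.** For every $N\ge2$, there is an instance with $n=6$, $k=1$, and $N$ equally likely scenarios that has the following property. If $Z$ is the projection of the points of a convex set at which $\ell$ specified coordinates are integers, then $\ell\ge\log N$.

*Proof.* Let $\underline p=1-1/N$ and $u=(N,N^2,N^3,N^4,1,1)$. In scenario $s$, let $\xi=(1,-1,1,-1,s,-s^2)$. For distinct $i,j\in\Omega$, write

$$P_{ij}(\tau)=\big((\tau-i)^2-\tfrac14\big)(\tau-j)^2=\tau^4-E_1\tau^3+E_2\tau^2-E_3\tau+E_4.$$

All roots are positive, so $E_1,\dots,E_4>0$. Row $(i,j)$ has fixed coefficients $t=(E_3,E_2,E_1,1,2N^2i,N^2)$ and right-hand side $E_4+N^2i^2$. We also include the redundant rows that bound each product of a random variable and its decision variable by $N^4$.

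For $l\in\Omega$, let $x^l=(l,l^2,l^3,l^4,1,1)$. At this point, row $(i,j)$ of scenario $s$ reads

$$-P_{ij}(l)\le N^2(s-i)^2.$$

It can fail only if $l=i=s$. Hence $(x^l,\underline p)\in Z$.

The midpoint of $x^i$ and $x^j$ violates row $(i,j)$ of scenario $i$, because $P_{ij}(i)<0=P_{ij}(j)$. By symmetry it also violates scenario $j$, so it is infeasible.

Lift the $N$ points $(x^l,\underline p)$ to the convex set, with the specified coordinates integral. If $2^\ell<N$, two lifts agree modulo 2 in these coordinates. Their midpoint lies in the convex set and is integral in these coordinates, so it projects into $Z$. This is a contradiction. $\square$

For these instances $L=7$, and **LIST** has three binary variables for every $N$.

## 6 Conclusions and Future Research

For each fixed $\varepsilon>0$, problem **MOPCP** has a polynomial-time reformulation with at most $\lceil(1+\varepsilon)\log\binom{n+k}{n}\rceil$ binary variables that preserves the best revenue at every reliability level. The leading constant is optimal under SETH. For equally likely scenarios, the convex hull of the feasible set has a linear formulation whose size is nearly linear in $N$ when $k$ and the other dimensions are fixed.

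These are results on the size of formulations. The coefficients of **SEL** have polynomial encoding length but can be numerically very large, and we make no claim about solver performance. It would be useful to reach the same number of binary variables with moderate coefficients. We also leave open whether the factor $L^{O(k)}$ in Theorem 4 can be lowered to $L^{O(1)}$, and whether that theorem extends to arbitrary probabilities.

## APPENDIX

## A Proof of Lemma 3

The proof combines hashing and constant-size tables, in the spirit of [21], with a cascade that repairs collisions, as in [6].

*Proof.* After complementing the output if $k<n$, it suffices to solve the following task. Given disjoint $X,Y\subseteq\Omega$ with $|X|\le m$ and $|Y|\le M$, encode a set that contains $X$ and avoids $Y$. Only the decoding has to be efficient.

Fix an integer $\gamma\ge2$, depending only on $\delta$, such that

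$$\sum_{i\ge1}\gamma^{-i}\big(1+\log(e\gamma^{i+1})\big)\le\delta/2, \tag{20}$$

and put $U=\gamma M$.

*(i) Hashing.* The set $X\cup Y$ has fewer than $2M^2$ pairs, and the difference of each pair has at most $\log N$ prime divisors. Hence one of the first $\lfloor2M^2\log N\rfloor+1$ primes, say $P$, makes $s\mapsto s\bmod P$ injective on $X\cup Y$. It satisfies $\log P=O(1+\log M+\log\log N)$.

For $1\le\alpha<P$ and $0\le\beta<P$, consider

$$f(s)=((\alpha s+\beta)\bmod P)\bmod U.$$

For uniformly random $(\alpha,\beta)$, two distinct elements of $X\cup Y$ collide with probability at most $1/U$ [5]. An element of $X$ therefore collides with some element of $Y$ with probability at most $1/\gamma$.

Start with $X_0=X$. While $X_i\ne\emptyset$, choose by averaging such a function $f_i$ for which

$$X_{i+1}=\{s\in X_i:f_i(s)\in f_i(Y)\}$$

has at most $|X_i|/\gamma$ elements. Every round that is carried out has $1\le|X_i|\le m_i$, where $m_i=m\gamma^{-i}$. So there are at most $1+\log m$ rounds.

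The set $D_i=f_i(X_i\setminus X_{i+1})$ has at most $m_i$ elements and avoids $f_i(Y)$. It remains to encode sets $S_i\supseteq D_i$ that avoid $f_i(Y)$, because $\bigcup_if_i^{-1}(S_i)$ then contains $X$ and avoids $Y$.

*(ii) The rounds $i\ge1$.* Take $S_i=D_i$, and record its rank among the subsets of $\{0,\dots,U-1\}$ with at most $m_i$ elements. There are at most $(eU/m_i)^{m_i}$ such subsets, and the rank can be decoded in polynomial time from binomial coefficients. Apart from rounding, the number of bits is at most

$$m\gamma^{-i}\big(\log(M/m)+\log(e\gamma^{i+1})\big).$$

By (9) and (20), these numbers sum to at most $(\delta/2)\log L$.

*(iii) The round $i=0$.* Let $\Gamma=\lceil(e\gamma)^{2/\delta}\rceil$. If $M\ge\Gamma m$, use the encoding of (ii). Apart from rounding, it costs

$$m\log(M/m)+m\log(e\gamma)\le(1+\delta/2)\,m\log(M/m)\le(1+\delta/2)\log L.$$

Suppose now that $M<\Gamma m$. Cut $\{0,\dots,U-1\}$ into blocks of a constant length $W\ge2$, padding the last block.

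For each pair $(n',k')$ with $n'+k'\le W$, there is a table of $\lceil2W\,2^{h(n',k')}\rceil$ subsets of a block with the following property. For any disjoint sets of sizes $n'$ and $k'$ in the block, some entry contains the first and avoids the second. To see this, draw the entries independently, including each position with the probability $\theta$ that attains $h(n',k')$. A given pair of sets is missed with probability at most $e^{-2W}$. There are at most $3^W$ pairs, and $3^We^{-2W}<1$. The tables have constant size and are built into the decoder.

For each block, record the numbers $n'$ and $k'$ of its positions in $D_0$ and in $f_0(Y)$, followed by the index of a suitable table entry. This takes $h(n',k')+O(\log W)$ bits, with an absolute constant in the $O$-term. The chosen entries together define $S_0$.

There are at most $\gamma\Gamma m/W+1$ blocks. By superadditivity and monotonicity, the terms $h(n',k')$ sum to at most $h(m,M)$. If $W$ is large enough in terms of $\delta$, the total is at most

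$$h(m,M)+(\delta/2)m+O(\log W)\le(1+\delta/2)\log L+O_\delta(1+\log M),$$

where we used (8) and (9).

*(iv) Total length.* The code also records $P$, the number of rounds, and the parameters of each $f_i$. Together with all roundings, this adds $O_\delta\big((1+\log m)(1+\log M+\log\log N)\big)$ bits, which gives (10).

The length of each field is determined by $N$, $n$, $k$, $\delta$, and the preceding fields. We pad all codes to a common length and decode malformed strings as the empty set. Every decoding step takes time polynomial in $N+n$. $\square$
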